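# Describing a convex body by differentiable convex inequalities with an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Whether a differentiable convex inclusion has an error bound depends on how its solution set is described. We fix a convex body in $\mathbb R^n$ and ask how many differentiable convex inequalities are needed to describe it with an error bound. The answer, possibly infinite, is a chromatic number of the normals to the body, in which the color classes must be closed. It follows that a nonconvex $C^1$ description of a convex body satisfying the linear independence constraint qualification can be replaced by a convex one of the same length. The Mangasarian–Fromovitz qualification does not suffice, even for three polynomial inequalities in $\mathbb R^3$, and even if differentiable concave matrix inequalities are allowed. Finally, in some fixed dimension the least number of inequalities is not computable, already for bodies given by convex quadratic inequalities with a Slater point.

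**Keywords** Convex inclusion · Error bounds · Constraint qualification · Chromatic number · Undecidability

**Mathematics Subject Classification** 90C25 · 90C31 · 52A20 · 03D35

## 1 Introduction

Let $C$ be a closed convex subset of a Euclidean space $Y$, and let $h\colon\mathbb R^n\to Y$ be differentiable and concave with respect to the recession cone of $C$. Following Burke and Deng [5], we call

$$h(x)\in C \tag{1}$$

a *differentiable convex inclusion*, and we write $\Sigma$ for its solution set. The inclusion has a *global error bound* if, for some $\alpha>0$,

$$\alpha\operatorname{dist}(x\mid\Sigma)\le\operatorname{dist}(h(x)\mid C)\quad\forall x\in\mathbb R^n. \tag{2}$$

A *local error bound* at $x\in\Sigma$ is the same inequality on a neighborhood of $x$. Either bound implies the *Abadie constraint qualification* (ACQ) at the points concerned [5, Theorem 2]:

$$N_\Sigma(x)=h'(x)^*N_C(h(x)). \tag{3}$$

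For polyhedral $C$, the ACQ near a point conversely yields a local error bound there [11], [5, Theorem 3]. A similar theorem holds for smooth cones [8].

These results test a given pair $(h,C)$. When the test fails, it is natural to look for a better description of the same set. The inequality $\operatorname{dist}(x\mid\Sigma)\le0$ has an error bound but is not differentiable, while $\operatorname{dist}^2(x\mid\Sigma)\le0$ is differentiable but has no error bound. We therefore take $\Sigma$ as given and ask:

*When is $\Sigma$ the solution set of finitely many differentiable convex inequalities with an error bound, and how many are needed?*

Throughout, $\Sigma$ is a *convex body*, that is, a compact convex set with non-empty interior.

Several lines of work bear on this question. Lasserre [10] showed that the Karush–Kuhn–Tucker conditions characterize optimality in convex minimization over a convex set defined by nonconvex inequalities, provided that there is a Slater point and the active gradients do not vanish. Helton and Nie [6, Sect. 4] replaced nonconcave defining functions by concave ones under positive curvature hypotheses. Azagra and Mudarra [4] characterized the compact sets of points and normals that can be interpolated by a single $C^1$ convex function or body. Our Lemma 2 adapts their construction. If neither convexity nor an error bound is required, every $n$-dimensional polytope can be described by $n$ polynomial inequalities [3]. We know of no earlier characterization of the bodies in our question.

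Section 2 introduces a chromatic number $\chi(\Sigma)$ of the normals to $\Sigma$. In Sect. 3 we prove that $\chi(\Sigma)$ is exactly the number of inequalities needed (Theorem 1), and we draw three consequences.

- A $C^1$ description of $\Sigma$ satisfying the linear independence constraint qualification (LICQ) can be made convex with the same active sets. No curvature hypothesis is needed (Theorem 2).
- The Mangasarian–Fromovitz constraint qualification (MFCQ) does not guarantee any differentiable convex inclusion with an error bound in which $C$ is a polyhedron or a semidefinite cone (Theorem 3).
- For suitable fixed $n$ and $m$, it is undecidable whether a body in $\mathbb R^n$ given by rational convex quadratic inequalities satisfies $\chi(\Sigma)\le m$ (Theorem 4).

All norms are Euclidean. We write $N_\Sigma(x)$ and $T_\Sigma(x)$ for the normal and tangent cones, and $\psi^*_\Sigma$ for the support function. A *Slater point* of a system of inequalities satisfies all of them strictly. The cone of positive semidefinite matrices of order $r$ is $\mathcal S^r_+$. Recall that differentiable convex functions on $\mathbb R^n$ are $C^1$ [14, Corollary 25.5.1].

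## 2 Normals and closed colorings

Let $\Gamma$ be a graph without loops whose vertex set is a compact metric space. A set of vertices is *independent* if it contains no two adjacent vertices. A *closed $m$-coloring* is a cover of the vertex set by $m$ closed independent sets, which may overlap or be empty. Let $\chi(\Gamma)$ be the least such $m$, with $\chi(\Gamma)=\infty$ if there is none.

**Definition 1** A unit vector $u$ is a *regular normal* to $\Sigma$ if $N_\Sigma(x)=\mathbb R_+u$ for some $x\in\Sigma$. Let $E(\Sigma)$ be the closure of the set of regular normals. Two distinct unit vectors are *adjacent* if they lie in a common cone $N_\Sigma(x)$. We write $\chi(\Sigma)$ for the least number of sets in a closed coloring of $E(\Sigma)$ with this adjacency.

A convex body is the intersection of its tangent half-spaces [14, Theorem 18.8], so

$$\Sigma=\{x\mid\langle u,x\rangle\le\psi^*_\Sigma(u)\ \ \forall u\in E(\Sigma)\}. \tag{4}$$

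Let $f$ be a $C^1$ function with $f\le0$ on $\Sigma$, and put $Z(f)=\{x\in\Sigma\mid f(x)=0\}$. Each $x\in Z(f)$ maximizes $f$ over $\Sigma$, so $\nabla f(x)\in N_\Sigma(x)$. If $\nabla f$ does not vanish on $Z(f)$, define

$$\nu_f(x)=\nabla f(x)/\|\nabla f(x)\|,\qquad \Omega(f)=\nu_f(Z(f)).$$

The set $\Omega(f)$ is compact. It is independent whenever the following implication holds for all $x\in\Sigma$:

$$u\in\Omega(f)\cap N_\Sigma(x)\quad\Longrightarrow\quad x\in Z(f)\ \text{ and }\ u=\nu_f(x). \tag{5}$$

**Lemma 1** *Let $g\colon\mathbb R^n\to\mathbb R$ be differentiable and convex, with $g\le0$ on $\Sigma$. Then one of the following holds.*

1. *Both $g$ and $\nabla g$ vanish on $\Sigma$.*
2. *We have $g<0$ on $\operatorname{int}\Sigma$ and $\nabla g\ne0$ on $Z(g)$, and $g$ satisfies (5).*

*Proof* If $g$ vanishes at an interior point, it attains its maximum over $\Sigma$ there. It is then constant on $\Sigma$, and Part 1 holds.

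Otherwise, for $x_0\in\operatorname{int}\Sigma$ and $y\in Z(g)$ we have $\langle\nabla g(y),x_0-y\rangle\le g(x_0)<0$, so $\nabla g(y)\neq0$. Suppose $\nu_g(y)\in N_\Sigma(x)$. This vector is normal at both $x$ and $y$, so $\langle\nabla g(y),x-y\rangle=0$. The function $g-\langle\nabla g(y),\cdot-y\rangle$ is non-negative on $\mathbb R^n$ and equals $g(x)\le0$ at $x$. Hence $g(x)=0$ and $x$ minimizes this function, which gives $\nabla g(x)=\nabla g(y)$. □

The next lemma is a converse. As in [4, Sect. 2], we smooth a supremum of affine functions away from a contact set and then take the convex envelope. The additional requirement here is that the result be non-positive on $\Sigma$.

**Lemma 2** *Let $\Omega$ be a non-empty compact independent set of unit vectors, and put*

$$p(x)=\max_{u\in\Omega}\,[\langle u,x\rangle-\psi^*_\Sigma(u)],\qquad Z=\{x\in\Sigma\mid\Omega\cap N_\Sigma(x)\ne\emptyset\}.$$

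*There is a differentiable convex function $g\ge p$ on $\mathbb R^n$ such that $g<0$ on $\Sigma\setminus Z$, and*

$$g(x)=0,\qquad\Omega\cap N_\Sigma(x)=\{\nabla g(x)\}\qquad\forall x\in Z.$$

*Proof* On $\Sigma$ we have $p\le0$, with equality exactly on the compact set $Z$. At $x\in Z$ the maximizers in the definition of $p$ form the set $\Omega\cap N_\Sigma(x)$, which is a singleton by independence. Thus $p$ is differentiable at $x$, with this vector as its gradient. The same is true of the convex function $q=p+\operatorname{dist}^2(\cdot\mid\Sigma)$.

The continuous function

$$\epsilon(x)=\min\left\{\operatorname{dist}^2(x\mid Z),\ \tfrac12\big(|p(x)|+\operatorname{dist}(x\mid\Sigma)\big)\right\}$$

is positive off $Z$. By a partition of unity, choose $\varphi\in C^\infty(\mathbb R^n\setminus Z)$ with $q\le\varphi\le q+\epsilon$, and set $\varphi=0$ on $Z$. Since $0\le\varphi-q\le\operatorname{dist}^2(\cdot\mid Z)$, the function $\varphi$ is differentiable everywhere. It grows superlinearly, and $\varphi\le p/2<0$ on $\Sigma\setminus Z$.

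Let $g$ be the convex envelope of $\varphi$. Then $q\le g\le\varphi$, which gives all the assertions except differentiability. That is a known property of convex envelopes [9], and we recall the reason. By superlinear growth, each point $(x,g(x))$ is a convex combination, with positive weights, of points $(x_i,\varphi(x_i))$ [7, Sect. X.1.5]. An affine minorant of $g$ that is exact at $x$ must therefore touch $\varphi$ at $x_1$. Its gradient is $\nabla\varphi(x_1)$, so $\partial g(x)$ is a singleton. □

## 3 Descriptions with an error bound

**Theorem 1** *Let $\Sigma\subset\mathbb R^n$ be a convex body and let $m\ge1$. The following statements are equivalent.*

1. *$\chi(\Sigma)\le m$.*
2. *There are differentiable convex functions $g_1,\dots,g_m$ on $\mathbb R^n$ such that the system $g_j\le0$, $j=1,\dots,m$, has solution set $\Sigma$ and a Slater point.*
3. *$\Sigma$ is the solution set of an inclusion (1) that has a global error bound, with $C$ a polyhedron defined by $m$ linear inequalities.*
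4. *$\Sigma$ is the solution set of an inclusion (1) that satisfies the ACQ at every point of $\Sigma$, with $C$ a polyhedron defined by $m$ linear inequalities.*

*Proof* 1 ⇒ 2. Let $\Omega_1,\dots,\Omega_m$ be a closed coloring of $E(\Sigma)$. Obtain $g_j$ from $\Omega_j$ by Lemma 2, taking $g_j=-1$ if $\Omega_j$ is empty. Each $g_j$ is non-positive on $\Sigma$ and negative on its interior. If $g_j(x)\le0$ for all $j$, then $\langle u,x\rangle\le\psi^*_\Sigma(u)$ for all $u\in E(\Sigma)$, and $x\in\Sigma$ by (4).

2 ⇒ 3. Take $h=(g_1,\dots,g_m)$ and $C=\mathbb R^m_-$, and use Robinson's argument [13]. Let $\max_jg_j(x_0)=-\delta<0$ and $\max_jg_j(x)=\gamma>0$. Then $\bar x=(\delta x+\gamma x_0)/(\gamma+\delta)$ lies in $\Sigma$, and

$$\|x-\bar x\|=\frac\gamma\delta\|\bar x-x_0\|\le\frac{\operatorname{diam}\Sigma}{\delta}\operatorname{dist}(h(x)\mid C).$$

3 ⇒ 4. This is the implication (2) ⇒ (3) of [5, Theorem 2].

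4 ⇒ 1. Write $C=\{y\mid\langle a^j,y\rangle\le\alpha_j,\ j=1,\dots,m\}$. The functions $g_j=\langle a^j,h\rangle-\alpha_j$ are convex [5, Lemma 2], and (3) reads

$$N_\Sigma(x)=\Big\{\sum_{j:\,g_j(x)=0}\lambda_j\nabla g_j(x)\ \Big|\ \lambda_j\ge0\Big\}. \tag{6}$$

Discard the functions that fall under Part 1 of Lemma 1, since they contribute nothing to (6). For the others, $\Omega(g_j)$ is compact and independent. By (6), these sets contain every regular normal, and so they cover $E(\Sigma)$. □

For a polytope, $E(\Sigma)$ is the finite set of facet normals, and closedness is no restriction.

**Corollary 1** *If $\Sigma$ is a full-dimensional polytope, then $\chi(\Sigma)$ is the chromatic number of the graph in which two facets are joined when they meet. In particular, four differentiable convex inequalities describe any simple 3-polytope with an error bound. For each $N\ge5$ there is a simple 4-polytope with $N$ facets that requires $N$ inequalities.*

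*Proof* Two facet normals are adjacent exactly when the facets meet. For a simple 3-polytope the resulting graph is planar, so the four color theorem [1] applies. In the polar of a cyclic 4-polytope any two facets meet [16, Chap. 0]. □

### 3.1 Nonconvex descriptions and the LICQ

Suppose now that the convex body is presented as

$$\Sigma=\{x\mid f_j(x)\le0,\ j=1,\dots,m\}, \tag{7}$$

where the $f_j$ are $C^1$ but need not be convex. The MFCQ holds at every point of $\Sigma$ if and only if $\nabla f_j\ne0$ on $Z(f_j)$ for all $j$. Indeed, a non-zero active gradient at $x$ lies in $N_\Sigma(x)$, so it has a negative inner product with $x_0-x$ for any $x_0\in\operatorname{int}\Sigma$.

Under the MFCQ, (6) holds with $f_j$ in place of $g_j$ [15, Theorem 6.14]. The sets $\Omega(f_j)$ then cover $E(\Sigma)$, but they need not be independent.

**Theorem 2** *Let the convex body $\Sigma$ be given by (7). Assume either that the LICQ holds at every point of $\Sigma$, or that $\Sigma$ is strictly convex and the MFCQ holds at every point of $\Sigma$. Then there are differentiable convex functions $g_1,\dots,g_m$ on $\mathbb R^n$ that describe $\Sigma$ with a Slater point and a global error bound, and that satisfy*

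$$Z(g_j)=Z(f_j),\qquad\nabla g_j=\nu_{f_j}\ \text{ on }Z(f_j),\qquad j=1,\dots,m.$$

*Remark 1* The new system has the same active sets as (7), and it inherits the LICQ.

*Proof* It suffices to show that each $f_j$ satisfies (5). We can then apply Lemma 2 to each non-empty $\Omega(f_j)$ and proceed as in the proof of Theorem 1.

Let $u=\nu_{f_j}(y)$ with $y\in Z(f_j)$, and let $F=\{x\in\Sigma\mid u\in N_\Sigma(x)\}$ be the face exposed by $u$. If $\Sigma$ is strictly convex, then $F=\{y\}$ and (5) follows.

Assume the LICQ instead. At each point of $\Sigma$ the active gradients span distinct extreme rays of the normal cone, and there are no other extreme rays. In particular, $u$ spans an extreme ray of $N_\Sigma(y)$.

We claim that $u$ spans an extreme ray of $N_\Sigma(x)$ for every $x\in F$. Let $u=a+b$ with $a,b\in N_\Sigma(x)$. The numbers $\langle a,y-x\rangle$ and $\langle b,y-x\rangle$ are non-positive and sum to zero, so both vanish. Hence $a,b\in N_\Sigma(y)$, and both are multiples of $u$. This proves the claim.

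Consequently, $F$ is the disjoint union of the closed sets

$$F_k=\{x\in Z(f_k)\mid\nu_{f_k}(x)=u\},\qquad k=1,\dots,m.$$

Since $F$ is connected and $y\in F_j$, we have $F=F_j$. This is (5). □

### 3.2 The MFCQ and semidefinite inclusions

Theorem 2 fails under the MFCQ alone, and the failure cannot be repaired by adding inequalities or by passing to matrices. To prove this we extend part of Theorem 1 to the semidefinite cone. Call two distinct unit vectors $u,u'$ a *wedge pair* if $N_\Sigma(x)=\mathbb R_+u+\mathbb R_+u'$ for some $x\in\Sigma$.

**Lemma 3** *Let the convex body $\Sigma$ be the solution set of an inclusion (1) that satisfies the ACQ at every point of $\Sigma$, with $C$ polyhedral or $C=\mathcal S^r_+$. Then $E(\Sigma)$ is covered by finitely many closed sets, none of which contains a wedge pair.*

*Proof* The polyhedral case follows from Theorem 1. Let $C=\mathcal S^r_+$. The functions $h_v(x)=\langle v,h(x)v\rangle$ are concave and differentiable, so $h$ is $C^1$ by polarization. Condition (3) says that $N_\Sigma(x)$ is generated by the vectors $-\nabla h_v(x)$ with $v\in\operatorname{Nul}(h(x))$.

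Fix $x_0\in\operatorname{int}\Sigma$ and put $R=\operatorname{Ran}(h(x_0))$. If $w\in R^\perp$, then $h_w$ vanishes on $\Sigma$ by Lemma 1. Hence $h(x)w=0$ and $(h'(x)d)w=0$ for all $x\in\Sigma$ and $d\in\mathbb R^n$. We may therefore restrict the generators to $v\in R$. In particular, $R\neq\{0\}$.

Consider the compact set

$$K=\{(x,v)\in\Sigma\times R\mid\|v\|=1,\ h(x)v=0\}.$$

Let $\mu$ be the least positive eigenvalue of $h(x_0)$, and put $B(x)=h'(x)(x_0-x)$. Concavity gives

$$\langle v,B(x)v\rangle=\langle\nabla h_v(x),x_0-x\rangle\ge h_v(x_0)\ge\mu\quad\forall(x,v)\in K. \tag{8}$$

Thus $\nu(x,v)=-\nabla h_v(x)/\|\nabla h_v(x)\|$ is continuous on $K$. Its range contains every regular normal, and hence $E(\Sigma)$.

Let $L=\max_{x\in\Sigma}\|B(x)\|$, and cover the unit sphere of $R$ by finitely many closed sets $D_k$ of diameter less than $\mu/L$. We claim that the compact sets $\Omega_k=\nu(K\cap(\Sigma\times D_k))$ have the required property.

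Suppose that $u,u'\in\Omega_k$ form a wedge pair at $x$. By Lemma 1 applied to the functions $-h_v$, we have $u=\nu(x,v)$ and $u'=\nu(x,v')$ for some $v,v'\in D_k\cap\operatorname{Nul}(h(x))$.

Let $d\in T_\Sigma(x)$. The quadratic form $h'(x)d$ is positive semidefinite on $\operatorname{Nul}(h(x))$, because $x$ minimizes $h_w$ over $\Sigma$ for each $w$ in that space. If also $d\perp u$, the form vanishes at $v$, and so

$$\langle v',(h'(x)d)v\rangle=0. \tag{9}$$

Since $N_\Sigma(x)$ is pointed, $u$ and $u'$ are linearly independent, and $T_\Sigma(x)\cap u^\perp$ spans $u^\perp$. Hence (9) holds for all $d\in u^\perp$. By symmetry it holds for all $d\in(u')^\perp$, and therefore for all $d\in\mathbb R^n$. But (8) gives

$$\langle v',B(x)v\rangle\ge\mu-L\|v-v'\|>0,$$

which contradicts (9) with $d=x_0-x$. □

**Theorem 3** *There is a convex body in $\mathbb R^3$ defined by three polynomial inequalities, and a convex body in $\mathbb R^2$ defined by three $C^\infty$ inequalities, each with the following properties.*

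1. *The defining system satisfies the MFCQ at every point of the body.*
2. *If the body is the solution set of an inclusion (1), with $C$ polyhedral or $C=\mathcal S^r_+$ for any $r$, then at some point of the body the ACQ fails and there is no local error bound.*

*Remark 2* The polynomial example cannot be planar. A semialgebraic convex body in $\mathbb R^2$ has finitely many corners, and $E(\Sigma)$ misses the interior of the arc of unit normals at each corner. So $E(\Sigma)$ contains only finitely many adjacent pairs, and a cover by short arcs shows that $\chi(\Sigma)<\infty$.

*Proof* In both constructions the active gradients are visibly non-zero, so Part 1 follows once the set is known to be a convex body. For Part 2 we contradict the conclusion of Lemma 3.

*The polynomial example.* Let

$$q(x_1,x_2)=(x_2+2x_1^2)(x_2+3x_1^2)^2,$$

$$\Sigma=\{x\in\mathbb R^3\mid x_3\ge0,\ \ x_3\ge q(x_1,x_2),\ \ \|x\|^2\le1\}.$$

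Put $s=x_1^2$ and $w=x_2+2s$. Then $q=w(w+s)^2$, and $q>0$ exactly when $w>0$. With $J$ the Jacobian of $(x_1,x_2)\mapsto(x_1,w)$, we have

$$\nabla^2q=J^T\begin{pmatrix}16w^2+28ws+4s^2&4x_1(2w+s)\\4x_1(2w+s)&6w+4s\end{pmatrix}J.$$

The middle matrix has determinant $24w(w+s)(4w+3s)$, so it is positive definite when $w>0$.

The continuous function $\max\{0,q\}$ thus has, near every point, an affine minorant that is exact at that point: a tangent plane where $w>0$, and zero elsewhere. Such a function is convex. Indeed, if it exceeded one of its chords, there could be no such minorant at the first point of the segment where the excess is greatest. Hence $\Sigma$ is a convex body.

The vector $u_0=(0,0,-1)$ is the regular normal at $(0,-\frac12,0)$. For small $t>0$, exactly the first two constraints are active at $(t,-2t^2,0)$. The normal cone there is generated by $u_0$ and the unit vector $u_t$ along $(4t^5,t^4,-1)$, so $u_0,u_t$ is a wedge pair. Moreover, $u_t\in E(\Sigma)$, since it is a limit of regular normals at points with $x_3=q>0$.

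In any finite closed cover of $E(\Sigma)$, one member contains $u_{t_k}$ for some sequence $t_k\downarrow0$. Since $u_{t_k}\to u_0$, that member also contains $u_0$, and hence a wedge pair.

*The planar example.* Let $(a_k-\rho_k,a_k+\rho_k)$, $k\ge1$, be the intervals removed in the construction of the middle-thirds Cantor set. Choose $\omega\in C^\infty(\mathbb R)$ with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$f(t)=\sum_k\delta_k(t-a_k)_+,\qquad f_i(t)=\sum_k\delta_k(t-a_k)\,\omega\Big(\frac{t-a_k}{\rho_k}+i\Big),\quad i=0,1.$$

Here the $\delta_k>0$ have sum $\Delta\le1$ and decrease so fast that $f_0$ and $f_1$ are $C^\infty$.

Both $f-f_0$ and $f-f_1$ are non-negative. The first vanishes outside the intervals $(a_k,a_k+\rho_k)$, and the second outside the intervals $(a_k-\rho_k,a_k)$. Hence $\max\{f_0,f_1\}$ equals the convex function $f$, and

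$$\Sigma=\{x\in\mathbb R^2\mid x_2\ge f_0(x_1),\ \ x_2\ge f_1(x_1),\ \ \|x\|^2\le9\}$$

is a convex body.

The intervals $J_k=(f'_-(a_k),f'_+(a_k))$ are disjoint and have total length $\Delta$. They are ordered like the $a_k$, that is, densely and without a first or last member. So $D=[0,\Delta]\setminus\bigcup_kJ_k$ is a Cantor set whose gaps are the $J_k$. Every non-empty relatively open subset of $D$ contains both ends of a gap.

Each $\xi\in D$ is a one-sided derivative of $f$ at a point of $[0,1]$, so the unit vector along $(\xi,-1)$ lies in $E(\Sigma)$. The two ends of a gap give a wedge pair. A finite closed cover of $E(\Sigma)$ induces one of $D$, and some member of that cover has non-empty relative interior. The corresponding subset of $E(\Sigma)$ contains a wedge pair. □

### 3.3 Convex quadratic systems and computability

A body given by convex quadratic inequalities with a Slater point has $\chi(\Sigma)<\infty$. One might hope to compute this number, as one can for polytopes. We show that this is impossible. The first step is to realize a large class of graphs by normals.

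A *quadratic graph* has as its vertex set the disjoint union of copies $V_1,\dots,V_N$ of the unit sphere $S^3\subset\mathbb R^4$. For each $i<j$ we are given a finite list $\mathcal R_{ij}$ of rational polynomials of degree at most two. Points $x\in V_i$ and $y\in V_j$ are adjacent if $\rho(x,y)\le0$ for all $\rho\in\mathcal R_{ij}$, and there are no other edges. Thus the empty list joins two spheres completely, and the list $\{1\}$ gives no edges between them.

**Lemma 4** *Let $\Gamma$ be a quadratic graph on $N$ spheres whose lists have total length $c$. From these lists one can compute a system of convex rational inequalities of degree at most two in $4N+2c$ variables. The system has a Slater point, and its solution set is a convex body $\Sigma$ with*

$$\chi(\Sigma)=\chi(\Gamma)+3c.$$

*Proof* For $z=(z^1,\dots,z^N)\in(\mathbb R^4)^N$, put $p_i(z)=\|z^i\|^2-1$. Enumerate the entries of the lists as $\rho_1,\dots,\rho_c$. Choose an integer $M$ such that, for each $k$, the absolute values of the coefficients of $\rho_k$ sum to at most $M-3$. If $\rho_k$ is an entry of $\mathcal R_{ij}$, define

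$$\phi_k(z)=\rho_k(z^i,z^j)+M(p_i(z)+p_j(z)).$$

By the choice of $M$, the function $\phi_k$ is convex, and

$$\phi_k(z)\le-3\quad\text{if }\|z^i\|,\|z^j\|\le1\text{ and one of }z^i,z^j\text{ is zero.} \tag{10}$$

For each $k$, introduce two variables $s^k_1,s^k_2$ and write $s^k_3=-s^k_1-s^k_2$. Let $\Sigma$ be defined by

$$p_i(z)\le0,\qquad s^k_l\ge-1,\qquad b_{kl}(z,s):=\phi_k(z)+s^k_l\le0, \tag{11}$$

for all $i$, all $k$, and $l=1,2,3$. The set is compact, and the origin is a Slater point.

The middle inequalities in (11) confine each $s^k$ to a triangle on which $s^k_l\le2$. Together with (10), this gives the following fact.

(∗) If $z$ has at most one non-zero block, of norm at most one, and each $s^k$ lies in its triangle, then $(z,s)\in\Sigma$ and no $b_{kl}$ is active.

For $x\in S^3$, let $\iota_i(x)$ be the vector with $x$ in the block $z^i$ and zeros elsewhere. Let $w_{kl}$ be the unit outer normal of the constraint $s^k_l\ge-1$. By (∗), all these vectors are regular normals. For $(z,s)\in\Sigma$ we have

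$$\iota_i(x)\in N_\Sigma(z,s)\iff z^i=x,\qquad w_{kl}\in N_\Sigma(z,s)\iff s^k_l=-1.$$

Any two sides of a triangle meet. So (∗) also shows that the $3c$ vectors $w_{kl}$ are adjacent to one another and to every $\iota_i(x)$.

Next we show that the maps $\iota_i$ identify $\Gamma$ with an induced subgraph of $E(\Sigma)$. Vectors $\iota_i(x)$ with the same $i$ are never adjacent. Let $i<j$ and $x,y\in S^3$, and suppose a point of $\Sigma$ has $z^i=x$ and $z^j=y$. Summing $b_{kl}\le0$ over $l$ gives $\rho_k(x,y)=\phi_k(z)\le0$ for each entry $\rho_k$ of $\mathcal R_{ij}$. So $x$ and $y$ are adjacent in $\Gamma$. Conversely, if they are adjacent in $\Gamma$, then (10) shows that the point with $z^i=x$, $z^j=y$ and all other variables zero lies in $\Sigma$.

In a closed coloring of $E(\Sigma)$, the vectors $w_{kl}$ therefore occupy $3c$ distinct classes, none of which meets the copy of $\Gamma$. Hence $\chi(\Sigma)\ge\chi(\Gamma)+3c$.

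For the reverse inequality, suppose $s^k_l=-1$ at a point of $\Sigma$. Then $s^k_{l'}\ge\frac12$ for some $l'$, so $b_{kl}\le b_{kl'}-\frac32<0$ at that point. By Lemma 1, the compact set $\Omega(b_{kl})\cup\{w_{kl}\}$ is independent. The Slater point ensures (6), so these $3c$ sets and the spheres $\iota_i(S^3)$ cover $E(\Sigma)$. It remains to color the spheres as in an optimal closed coloring of $\Gamma$. □

Recall that a *two-counter machine* has finitely many states and two counters with values in $\mathbb N$. In each non-halting state it does one of two things. It may increment a counter and move to a prescribed state. Or it may test a counter, moving to one state if the counter is zero, and otherwise decrementing it and moving to another.

By Minsky's theorem [12, Chap. 14], there is a fixed machine $\mathcal M$ for which it is undecidable, given $a\in\mathbb N$, whether $\mathcal M$ halts from the counter values $(a,0)$. The next proof uses the fact that a finite computation survives small perturbations. This idea is familiar from the study of perturbed machines [2].

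**Lemma 5** *From $a\in\mathbb N$ one can compute a quadratic graph $\Gamma_a$, with $N$ and $c$ independent of $a$, such that $\chi(\Gamma_a)=3$ if $\mathcal M$ halts from $(a,0)$, and $\chi(\Gamma_a)=4$ otherwise.*

*Proof* Write points of $S^3$ as $x=(x_0,x_1,x_2,x_3)$. Encode the counter values $(a_1,a_2)$ at time $\tau$ by the unit vector along $(1,2^{-a_1},2^{-a_2},2^{-\tau})$.

To each transition $e$ of $\mathcal M$ attach a closed *guard* $G_e\subset S^3$ and a diagonal matrix $D_e$. If $e$ concerns counter $i$, the guard and the $i$th diagonal entry are as follows.

| Transition | Guard $G_e$ | Factor applied to $x_i$ |
|---|---|---|
| increment | $S^3$ | $1/2$ |
| zero branch | $x_i=x_0$ | $1$ |
| decrement | $2x_i\le x_0$ | $2$ |

In every case $D_e$ also halves $x_3$ and fixes the remaining coordinates. Put $T_e(x)=D_ex/\|D_ex\|$.

Let $(q_\tau,x^\tau)$ be the state and code at time $\tau$ of the run from $(a,0)$. If $q_\tau$ is not halting, then $x^\tau$ lies in the guard of exactly one transition $e_\tau$ leaving $q_\tau$, and $x^{\tau+1}=T_{e_\tau}(x^\tau)$.

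The graph $\Gamma_a$ has three spheres $P_1,P_2,P_3$, one sphere $A_q$ for each state, and two spheres $B_e,B'_e$ for each transition. Its edges are the following.

1. The spheres $P_1,P_2,P_3$ are completely joined to one another. Each $A_q$ is completely joined to $P_3$, each $B_e$ to $P_2$, and each $B'_e$ to $P_1$.
2. Let $e$ lead from $q$ to $q'$. A point $x\in A_q$ lying in $G_e$ is joined to $x\in B_e$. Every $x\in B_e$ is joined to $x\in B'_e$, and every $x\in B'_e$ to $T_e(x)\in A_{q'}$.
3. The point $x^0\in A_{q_0}$ is joined to all of $P_2$. Every point of every $A_q$ with $x_3=0$ is joined to all of $P_1$.

For unit vectors, $y=T_e(x)$ means that $\langle y,D_ex\rangle\ge0$ and that the $2\times2$ minors of the matrix $(y,D_ex)$ vanish. The other conditions are linear. So $\Gamma_a$ is a quadratic graph, and $a$ affects only one coefficient in the equations for $x^0$.

Giving $P_k$ color $k$, and the spheres $A_q,B_e,B'_e$ colors $4,3,2$ respectively, shows that $\chi(\Gamma_a)\le4$. The spheres $P_k$ show that $\chi(\Gamma_a)\ge3$.

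Suppose there is a closed 3-coloring. After relabeling, $P_k$ has color $k$ only. Then $A_q$ uses only the colors $1,2$, while $B_e$ uses only $1,3$ and $B'_e$ only $2,3$. The point $x^0\in A_{q_0}$ must have color 1.

If $x^\tau\in A_{q_\tau}$ has color 1, then its copy in $B_{e_\tau}$ has color 3 and its copy in $B'_{e_\tau}$ has color 2. Hence $x^{\tau+1}\in A_{q_{\tau+1}}$ has color 1. If the run were infinite, a subsequence of its codes would converge, within one sphere $A_q$, to a point with $x_3=0$. That point would have color 1 by closedness, although it is adjacent to $P_1$. So $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts at time $\bar\tau$. For $j=1,2,3$, put

$$U^j_\tau=\{x\in S^3\mid\|x-x^\tau\|\le jr_\tau\}.$$

Choose $r_\tau>0$ successively for $\tau=\bar\tau,\dots,0$, so small that:

- $U^3_\tau$ misses $\{x_3=0\}$ and the guards of all transitions leaving $q_\tau$ other than $e_\tau$;
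- $T_{e_\tau}(U^3_\tau)\subset\operatorname{int}U^1_{\tau+1}$ for $\tau<\bar\tau$.

Mark $U^1_\tau$ in $A_{q_\tau}$ for each $\tau\le\bar\tau$. For each $\tau<\bar\tau$, mark $U^2_\tau$ in $B_{e_\tau}$ and $U^3_\tau$ in $B'_{e_\tau}$. Give $P_k$ color $k$, and color the other spheres as follows.

| Sphere | Marked part | Closure of the unmarked part |
|---|---|---|
| $A_q$ | 1 | 2 |
| $B_e$ | 3 | 1 |
| $B'_e$ | 2 | 3 |

The color classes are closed, and no edge of type 1 lies within a class.

Orient the edges of type 2 as they are listed. The only color available at both ends of such an edge is the marked color at its tail, which is the unmarked color at its head. By the choice of the radii, a marked tail has its head in the interior of the marked part. So no edge of type 2 lies within a class.

Finally, $x^0$ is interior to the marked part of $A_{q_0}$ and so does not have color 2. No point of any $A_q$ with $x_3=0$ is marked, so none has color 1. This disposes of the edges of type 3, and $\chi(\Gamma_a)=3$. □

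**Theorem 4** *There are integers $n$ and $m$, and an algorithm that produces from each $a\in\mathbb N$ a system of convex rational inequalities of degree at most two in $n$ variables, with the following properties.*

1. *The system has a Slater point, and its solution set $\Sigma_a$ is a convex body.*
2. *$\Sigma_a$ can be described by $m+1$ differentiable convex inequalities with a global error bound.*
3. *It is undecidable, given $a$, whether $\Sigma_a$ can be described by $m$ differentiable convex inequalities with a global error bound.*

*Proof* Apply Lemma 4 to $\Gamma_a$, and set $n=4N+2c$ and $m=3c+3$. By Lemma 5, $\chi(\Sigma_a)=m$ if $\mathcal M$ halts from $(a,0)$, and $\chi(\Sigma_a)=m+1$ otherwise. The result follows from Theorem 1 and the choice of $\mathcal M$. □

The bodies in Theorem 4 all have finite chromatic number. We do not know whether finiteness of $\chi(\Sigma)$ is decidable for semialgebraic convex bodies. For $C=\mathcal S^r_+$, Lemma 3 is only a necessary condition, and we do not have a counterpart of Theorem 1.
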